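\documentclass[11pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,enumerate}
\usepackage[margin=2.3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{problem}{Problem}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\mX}{\mathcal{X}}
\newcommand{\mY}{\mathcal{Y}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\umd}{\overline{\mathrm{mdim}}_M}
\newcommand{\lmd}{\underline{\mathrm{mdim}}_M}
\newcommand{\uMRID}{\overline{\mathrm{MRID}}}
\newcommand{\uRID}{\overline{\mathrm{RID}}}
\newcommand{\ud}{\overline{d}_{\bP}}
\newcommand{\ur}{\overline{\mathrm{rd}}}
\DeclareMathOperator{\diam}{diam}
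\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\mult}{mult}
\DeclareMathOperator{\vol}{vol}

\begin{document}
\sloppy
\title[Fixed partitions and tame growth]{Fixed partitions and tame growth in the variational principle for metric mean dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The variational principle of Gutman and \'Spiewak recovers metric mean dimension from entropies of partitions which are chosen anew for each invariant measure. We determine how fast covering numbers may grow if partitions $P_m$ of diameter at most $1/m$ are to be fixed in advance. First, under tame growth of covering numbers, one such sequence computes the metric mean dimension of every homeomorphism and the mean R\'enyi information dimension of every invariant measure. Second, no weaker growth bound suffices. For $0<\alpha<\infty$ we construct a Cantor set of metric order $\alpha$ in Hilbert space on which every such sequence, for every $b\geq0$, assigns upper dimension at least $(1+\alpha)b+\alpha$ to some strictly ergodic homeomorphism of upper metric mean dimension at most $b$. This bound is optimal for subsets of Hilbert space. Third, the Geiger--Koch theorem on information dimension rate extends to a compact convex alphabet in a Banach space if and only if the alphabet has tame growth. Finally, under any finite bound on the metric order, we describe all finite-valued functions of $p$ which occur as the upper $L^p$ rate-distortion side of the Lindenstrauss--Tsukamoto variational principle.
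\end{abstract}

\maketitle

\section{Introduction}

\subsection{General background}

This paper concerns the limits of two variational principles for the metric mean dimension of Lindenstrauss and Weiss \cite{LW00}. The principle of Lindenstrauss and Tsukamoto \cite{LT18} uses $L^p$ rate-distortion functions and assumes tame growth of covering numbers. The principle of Gutman and \'Spiewak \cite{GS21} needs no assumption, but it contains an infimum over all partitions of a given diameter, taken separately for each measure.

No such infimum is needed for Kolmogorov--Sinai entropy, which is computed by any sequence of partitions with diameters tending to zero. Nor is it needed for stationary processes with values in $[0,1]$. There the uniform grid computes the rate-distortion dimension, by a theorem of Geiger and Koch \cite{GK19}. It also computes the mean R\'enyi information dimension, as shown in \cite[Proposition 4.2]{GS21} for ergodic measures and by Yang \cite[Theorem 1]{Yan25} in general. We ask on which spaces the infimum can be removed, and what is lost when it cannot.

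The answer brings back the hypothesis which the principle of Gutman and \'Spiewak avoids. In Section \ref{sec:upper} we show that under tame growth the partitions can be chosen independently of both the map and the measure, and we bound the loss for spaces of finite metric order. Section \ref{sec:lower} contains the main construction. It shows that tame growth cannot be replaced by any weaker growth bound, and it gives the exact worst-case loss in the upper dimension for subsets of Hilbert space. For general metric spaces an additive gap of $\alpha^2$ remains, where $\alpha$ is the metric order. In Section \ref{sec:convex} we deduce that, among compact convex alphabets, the Geiger--Koch theorem characterizes tame growth. In Section \ref{sec:lp} we determine how the upper version of the Lindenstrauss--Tsukamoto principle can fail, as a function of $p$, for spaces of finite metric order.

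\subsection{Metric mean dimension and metric order}

Throughout, $(\mX,\rho)$ is a compact metric space, $T:\mX\to\mX$ is a homeomorphism, and $\mP_T(\mX)$ is the set of its invariant Borel probability measures. We call $T$ \emph{strictly ergodic} if it is minimal and has only one such measure. Partitions are finite and Borel, logarithms are natural, and normed spaces are real.

Write $\#(\mX,\rho,\eps)$ for the least size of an open cover by sets of diameter at most $\eps$. With $\rho_n(x,y)=\max_{0\le k<n}\rho(T^kx,T^ky)$, the \emph{upper metric mean dimension} is
\[
\umd(\mX,\rho,T)=\limsup_{\eps\to0}\frac1{\log\frac1\eps}\lim_{n\to\infty}\frac{\log\#(\mX,\rho_n,\eps)}n .
\]
Every overlined quantity in this paper has a \emph{lower version}, in which $\limsup$ is replaced by $\liminf$.

\begin{defn}
The (upper) \emph{metric order} \cite{KT59} of $(\mX,\rho)$ is the infimum of all $\beta>0$ such that $\eps^\beta\log\#(\mX,\rho,\eps)\to0$ as $\eps\to0$. The space has \emph{tame growth of covering numbers} \cite{LT18} if its metric order is $0$.
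\end{defn}

\subsection{The Gutman--\'Spiewak variational principle}

Let $H_\mu(P)$ and $h_\mu(P)$ be the Shannon entropy and the dynamical entropy of a partition $P$. We use the same symbols for finite-valued maps. Recall that
\begin{equation}\label{eq:basic}
h_\mu(P)\le H_\mu(P),\qquad h_\mu(P)\le h_\mu(Q)+H_\mu(P\mid Q).
\end{equation}
Denote by $H_\mu(\eps)$ and $h_\mu(\eps)$ the infima of $H_\mu(P)$ and $h_\mu(P)$ over partitions whose atoms have diameter at most $\eps$. The upper \emph{R\'enyi information dimension} and \emph{mean R\'enyi information dimension} are
\[
\uRID(\mu)=\limsup_{\eps\to0}\frac{H_\mu(\eps)}{\log\frac1\eps},\qquad
\uMRID(\mu)=\limsup_{\eps\to0}\frac{h_\mu(\eps)}{\log\frac1\eps}.
\]

\begin{thm}[{\cite[Theorem 3.1]{GS21}}]\label{thm:GS}
For every system $(\mX,\rho,T)$,
\[
\umd(\mX,\rho,T)=\limsup_{\eps\to0}\frac1{\log\frac1\eps}\sup_{\mu\in\mP_T(\mX)}h_\mu(\eps),
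\]
and the lower version holds as well.
\end{thm}

\subsection{The Lindenstrauss--Tsukamoto variational principle}

For $1\le p<\infty$ let $R_{\mu,p}(\eps)$ be the infimum of $\frac1nI(X;Y)$ over all $n$, all random points $X$ of law $\mu$ and all random vectors $Y=(Y_0,\dots,Y_{n-1})\in\mX^n$ with
\begin{equation}\label{eq:dist}
\frac1n\sum_{k=0}^{n-1}\mathbb E\,\rho(T^kX,Y_k)^p<\eps^p .
\end{equation}
Here $I$ is mutual information. We always take $Y$ finite-valued, as \cite[Remark 2.3]{LT18} permits. To define $R_{\mu,\infty}(\eps)$, replace \eqref{eq:dist} by $\frac1n\sum_k\mathbb P(\rho(T^kX,Y_k)\ge\eps)<s$ and let $s\to0$. Put
\[
\ur(p)=\limsup_{\eps\to0}\frac1{\log\frac1\eps}\sup_{\mu\in\mP_T(\mX)}R_{\mu,p}(\eps),\qquad 1\le p\le\infty .
\]

\begin{thm}[{\cite[Theorem 1.9 and Corollary 1.10]{LT18}}]\label{thm:LT}
For every system, $\ur(\infty)=\umd(\mX,\rho,T)$. Under tame growth, $\ur(p)=\umd(\mX,\rho,T)$ for all $p$.
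\end{thm}

By \cite[Theorem 2.1]{GS21}, ergodic measures suffice in the second assertion when $p<\infty$.

\section{The variational principle with respect to fixed partitions}\label{sec:upper}

A \emph{quantizing sequence} on $\mX$ is a sequence of partitions $\bP=(P_m)_{m\ge1}$ with $\diam(P_m)\le1/m$. It assigns to an invariant measure and to a homeomorphism the dimensions
\[
\ud(\mu)=\limsup_{m\to\infty}\frac{h_\mu(P_m)}{\log m},\qquad
\ud(T)=\limsup_{m\to\infty}\sup_{\mu\in\mP_T(\mX)}\frac{h_\mu(P_m)}{\log m}.
\]
We also use $\mX$ as an alphabet. Equip $\mX^\Z$ with the shift $\sigma$ and the metric $\sum_i2^{-|i|}\rho(x_i,y_i)$. For $\mu\in\mP_\sigma(\mX^\Z)$ we define $\ud(\mu)$ using the partitions $\pi_0^{-1}P_m$, where $\pi_0(x)=x_0$. For the uniform grids on $[0,1]$ this is the information dimension rate of Geiger and Koch.

\begin{thm}\label{thm:upper}
Let $(\mX,\rho)$ have metric order $\alpha<\infty$. Put $c=\alpha$ if $\mX$ is isometric to a subset of a Hilbert space, and $c=\alpha+\alpha^2$ otherwise. There is a quantizing sequence $\bP$ such that for every homeomorphism $T$ of $\mX$ and every $\mu\in\mP_T(\mX)$,
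\begin{gather}
\umd(\mX,\rho,T)\le\ud(T)\le(1+\alpha)\,\umd(\mX,\rho,T)+c,\label{eq:upT}\\
\uMRID(\mu)\le\ud(\mu)\le(1+\alpha)\,\uMRID(\mu)+c.\label{eq:upmu}
\end{gather}
Moreover, \eqref{eq:upmu} holds for every $\mu\in\mP_\sigma(\mX^\Z)$, and all these inequalities hold for the lower versions. In particular, under tame growth they are all equalities.
\end{thm}

Let $\mult(P,\eta)$ be the largest number of atoms of $P$ met by a set of diameter at most $\eta$. Partitions for which this number is small are known in computer science as \emph{sparse partitions} \cite{AP90,JLN05}. The next lemma adapts to compact spaces an argument of Filtser \cite[Theorem 4]{Fil20}, based on the random clustering of Miller, Peng and Xu \cite{MPX13}.

\begin{lem}\label{lem:sparse}
Suppose that every point of $\mX$ is within $\eps/4$ of one of $c_1,\dots,c_N\in\mX$, and let $\eta=\eps/(48\log4N)$. There is a partition $P$ with at most $N$ atoms such that
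\[
\diam(P)\le\eps,\qquad\mult(P,\eta)\le2+\log\#(\mX,\rho,\eta).
\]
\end{lem}

\begin{proof}
Let $E_1,\dots,E_N$ be independent exponential variables of mean $12\eta$, and put $f_i(x)=E_i-\rho(x,c_i)$. Assign $x$ to the $i$-th atom if $i$ is the least index maximizing $f_i(x)$. With probability at least $3/4$, all $E_i$ are at most $\eps/4$. Since $\max_if_i\ge-\eps/4$ everywhere, the $i$-th atom then lies within $\eps/2$ of $c_i$.

Let $M=\#(\mX,\rho,\eta)$ and $k=\lceil\log2M\rceil$. Call $z\in\mX$ \emph{bad} if more than $k$ of the numbers $f_i(z)$ lie within $4\eta$ of their maximum. This requires $N>k$. For fixed $z$, condition on the set of indices of the $k$ largest numbers and on all the remaining values, and let $v$ be the largest remaining value. The $k$ largest numbers are then independent. By lack of memory, each exceeds $v$ by an amount which stochastically dominates an exponential variable of mean $12\eta$. If $z$ is bad, all these amounts are at most $4\eta$. So $z$ is bad with probability at most $(1-e^{-1/3})^k\le3^{-k}\le1/(2M)$.

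Pick one point in each set of an optimal $\eta$-cover. With probability at least $1/4$, no picked point is bad and $\diam(P)\le\eps$. A set of diameter at most $\eta$ lies within $2\eta$ of a picked point $z$. If it meets the $i$-th atom, then $f_i(z)\ge\max_jf_j(z)-4\eta$, because the $f_j$ are $1$-Lipschitz. Hence it meets at most $k\le2+\log M$ atoms.
\end{proof}

\begin{lem}\label{lem:hilbert}
Let $\mX$ be a compact subset of a Hilbert space, $N=\#(\mX,\rho,\eps/16)$ and $L=2+\log N$. There is a partition $P$ with at most $N$ atoms such that $\diam(P)\le\eps$ and $\mult(P,\eps/(192L))\le CL\log L$, where $C$ is an absolute constant.
\end{lem}

\begin{proof}
Take an $\eps/16$-dense set $Z\subset\mX$ of at most $N$ points. The Johnson--Lindenstrauss lemma \cite{JL84} gives a map $f:Z\to\R^D$, with $D=O(L)$, which multiplies each distance by a factor in $[\frac12,1]$. By Kirszbraun's theorem \cite{Kir34}, $f$ has a $1$-Lipschitz extension to $\mX$. Comparing with nearby points of $Z$, we get
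\[
\|x-y\|\le2\|f(x)-f(y)\|+\tfrac38\eps\qquad(x,y\in\mX).
\]
Apply Lemma \ref{lem:sparse} to $f(\mX)$, with centres $f(Z)$ and with $\eps/4$ in place of $\eps$. The resulting $\eta$ is at least $\eps/(192L)$. The set $f(\mX)$ lies in $N$ Euclidean balls of radius $\eps/16$, so the logarithm of its $\eta$-covering number is at most $\log N+O(D\log L)$. The preimage under $f$ of the partition obtained has the required properties.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Take $P_m$ from Lemma \ref{lem:hilbert} with $\eps=1/m$ in the Hilbert case. Otherwise take it from Lemma \ref{lem:sparse} with $\eps=1/m$ and $N=\#(\mX,\rho,\eps/4)$. Fix $\beta>\alpha$ and put $c_\beta=\beta$ or $c_\beta=\beta+\beta^2$, respectively. The definition of metric order gives, for large $m$,
\begin{equation}\label{eq:sparse}
\mult(P_m,m^{-1-\beta})\le m^{c_\beta},\qquad\log|P_m|\le m^\beta .
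\end{equation}
If $\diam(Q)\le m^{-1-\beta}$, then $H_\mu(P_m\mid Q)\le c_\beta\log m$. Hence \eqref{eq:basic} yields
\begin{equation}\label{eq:sandwich}
h_\mu(1/m)\le h_\mu(P_m)\le h_\mu(m^{-1-\beta})+c_\beta\log m
\end{equation}
for all $T$ and $\mu$ simultaneously. For a monotone function $h\geq 0$, the upper and lower limits of $h(\eps)/\log\frac1\eps$ can be computed along any sequence $\eps=Cm^{-a}$ with $a,C>0$. Dividing \eqref{eq:sandwich} by $\log m$, letting $m\to\infty$ and then $\beta\to\alpha$, we obtain \eqref{eq:upmu} and its lower version. Taking first the supremum over $\mu$ and using Theorem \ref{thm:GS}, we obtain \eqref{eq:upT} and its lower version.

On $\mX^\Z$ the right inequality in \eqref{eq:sandwich} persists, because $\pi_0$ is $1$-Lipschitz. The left one is replaced by
\begin{equation}\label{eq:shift}
h_\mu(4\eps)\le h_\mu(\pi_0^{-1}P)\quad\text{whenever }\diam(P)\le\eps.
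\end{equation}
Indeed, $\bigvee_{|i|\le n}\sigma^i\pi_0^{-1}P$ has the same dynamical entropy as $\pi_0^{-1}P$, and its diameter is at most $4\eps$ for large $n$.
\end{proof}

\section{A lower bound beyond tame growth}\label{sec:lower}

Both the factor $1+\alpha$ and the term $\alpha$ in Theorem \ref{thm:upper} are needed, even when there is only one invariant measure. We assume no regularity of the partitions beyond their being Borel.

\begin{thm}\label{thm:lower}
Let $F:(0,1)\to(0,\infty)$ be nonincreasing, with
\[
\alpha:=\limsup_{\eps\to0}\frac{\log F(\eps)}{\log\frac1\eps}\in(0,\infty).
\]
There is a Cantor set $\mX\subset\ell^2$ of metric order $\alpha$, satisfying $\log\#(\mX,\rho,\eps)\le F(\eps)$ for all $\eps\in(0,1)$, with the following property. For every quantizing sequence $\bP$ on $\mX$ and every $b\in[0,\infty)$ there is a strictly ergodic homeomorphism $T$ of $\mX$ such that
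\[
\umd(\mX,\rho,T)\le b\qquad\text{and}\qquad\ud(T)\ge(1+\alpha)b+\alpha .
\]
\end{thm}

Together with Theorem \ref{thm:upper}, this gives on $\mX$ the exact formula
\[
\min_{\bP}\ \sup\big\{\ud(T):\umd(\mX,\rho,T)\le b\big\}=(1+\alpha)b+\alpha .
\]

The two terms have different sources. A partition of a $D$-dimensional ball into small sets has a place where $D$ atoms nearly touch. It also has a place where far more atoms meet a set whose relative size is only slightly above $1/D$. Our measure visits the first place most of the time, which produces the term $\alpha$. It visits the second rarely, which produces the term $(1+\alpha)b$. A Baire category argument lets us do this at infinitely many scales at once.

Part (a) of the following lemma is a form of Lebesgue's covering theorem. Part (b) is a bounded version of the Brunn--Minkowski argument in \cite[Theorem 12]{Fil20}.

\begin{lem}\label{lem:colour}
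Let $B$ be the closed ball of radius $r$ about $0$ in a $D$-dimensional normed space. Let $0<\gamma\le r/16$, and let $G\subset B$ be finite and $\gamma$-dense in $B$. Colour $G$ so that each colour class has diameter at most $r/4$. Then:
\begin{enumerate}[(a)]
\item some subset of $G$ of diameter at most $4\gamma$ carries at least $D+1$ colours;
\item for each $0<s\le1$, some subset of $G$ of diameter at most $2sr+4\gamma$ carries at least $e^{sD/4}$ colours.
\end{enumerate}
\end{lem}

\begin{proof}
Let $W_i$ consist of the points of $B$ at distance less than $2\gamma$ from the $i$-th class. These relatively open sets cover $B$ and have diameter at most $r/2$.

(a) Choose $z_i\in W_i$ and a partition of unity $(f_i)$ subordinate to $(W_i)$. The map $f=\sum_if_iz_i$ moves points by at most $r/2$. For $\|y\|\le r/2$, Brouwer's theorem applied to $x\mapsto y+x-f(x)$ shows that $y\in f(B)$. So $f(B)$ is not contained in finitely many simplices of dimension less than $D$, and some point lies in $D+1$ sets $W_i$. Each corresponding colour occurs within $2\gamma$ of this point.

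(b) We have $\vol(W_i)\le2^{-D}\vol(B)$. By the Brunn--Minkowski inequality,
\[
\vol(W_i+sB)^{1/D}\ge\vol(W_i)^{1/D}+s\vol(B)^{1/D}\ge(1+2s)\vol(W_i)^{1/D}.
\]
The sets $W_i+sB$ therefore have total volume at least $(1+2s)^D\vol(B)$, and they lie in $(1+s)B$. So some point belongs to at least $\big(\frac{1+2s}{1+s}\big)^D\ge(1+\frac s2)^D\ge e^{sD/4}$ of them. Each corresponding colour occurs within $sr+2\gamma$ of this point.
\end{proof}

We describe the Cantor sets in an arbitrary Banach space, since this is needed in Section \ref{sec:convex}. Suppose we are given subspaces $V_k$ of finite dimensions $D_k$, and radii $r_k=e^{-t_k}\to0$, with
\begin{equation}\label{eq:alpha}
\lim_{k\to\infty}\frac{\log D_k}{t_k}=\alpha\in(0,\infty).
\end{equation}
Put $\gamma_k=r_ke^{-t_k^2}$, and let $G_k$ be a maximal $\gamma_k$-separated subset of the closed $r_k$-ball about $0$ in $V_k$. Note that $|G_k|\to\infty$. Write $G^k=G_1\times\dots\times G_k$, with $G^0$ a single point. After passing to a subsequence we may assume that for all $k$
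\begin{equation}\label{eq:lac}
t_k\ge2,\quad D_k\ge4t_k^2,\quad r_{k+1}\le\gamma_k/8,\quad|G_k|\le|G_{k+1}|,\quad\log|G^{k-1}|\le\sqrt{t_k}.
\end{equation}
In particular $\gamma_k\le r_k/16$. Define
\begin{equation}\label{eq:X}
\mX=\Big\{\sum_{k\ge1}g_k:\ g_k\in G_k\Big\},
\end{equation}
with the metric $\rho$ given by the norm. The tails $\sum_{l>k}g_l$ form a set of diameter at most $4r_{k+1}\le\gamma_k/2$. Hence the \emph{digits} $g_k$ of a point are unique, and $\mX$ is homeomorphic to $\prod_kG_k$. For $u\in G^k$, the cylinder $[u]$ of points with initial digits $u$ has diameter at most $4r_{k+1}$.

Comparison of volumes gives $\log|G_k|\le2D_kt_k^2$, so
\begin{equation}\label{eq:cover}
\log\#(\mX,\rho,\eps)\le\log|G^k|\le3D_kt_k^2\qquad\text{for }4r_{k+1}\le\eps<4r_k .
\end{equation}
Since $\mX$ contains a translate of $G_k$, it also gives $\#(\mX,\rho,r_k/4)\ge2^{D_k}$. Thus $\mX$ has metric order $\alpha$.

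\begin{prop}\label{prop:main}
Let $\mX$ be as in \eqref{eq:alpha}--\eqref{eq:X}, let $\bP$ be a quantizing sequence on $\mX$, and let $0\le b<\infty$. Let $S$ be any homeomorphism of a Cantor set $\mY$ with an ergodic measure $\nu$ of infinite entropy. There is a homeomorphism $\Phi:\mY\to\mX$ such that, for $T=\Phi S\Phi^{-1}$ and $\mu=\Phi_*\nu$,
\[
\uRID(\mu)\le b\qquad\text{and}\qquad\ud(\mu)\ge(1+\alpha)b+\alpha .
\]
\end{prop}

We will use Sinai's factor theorem \cite{Sin64} in the following form. For such a system and any probability distribution on a finite set $\Lambda$, there is a Borel map $\xi:\mY\to\Lambda$ with this distribution such that the variables $\xi\circ S^i$, $i\in\Z$, are independent.

\begin{proof}
\emph{Step 1: reducing the partitions to colourings.} Put $m_k=\lceil8/r_k\rceil$. For every atom $A$ of every $P_m$, choose an open set $A^*\subset\mX$ such that $A\triangle A^*$ is meagre. Choose dense open sets $U_1\supset U_2\supset\cdots$ whose intersection misses all these countably many meagre sets. For each $m$, the open set $\bigcup_{A\in P_m}A^*$ is dense.

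Given $j$ and $k$, there are a word $w\in G_{k+1}\times\dots\times G_n$ and atoms $A(u)\in P_{m_k}$ such that
\begin{equation}\label{eq:word}
[uw]\subset U_j\cap A(u)^*\qquad\text{for all }u\in G^k .
\end{equation}
To find $w$, go through the finitely many $u$ and extend the current word each time. Further extensions preserve \eqref{eq:word}, so $n$ may be as large as we wish.

Fix $v\in G^{k-1}$ and give $g\in G_k$ the colour $A(vg)$. The cylinder $[vgw]$ is not meagre, so it meets $A(vg)$. Hence digits of equal colour are at distance at most $1/m_k+4r_{k+1}\le r_k/4$. Let
\[
\Lambda=\Lambda'\sqcup\Lambda'',\qquad|\Lambda'|=\lceil e^{t_k^2}\rceil,\qquad|\Lambda''|=D_k,\qquad\eta_k=\frac{8t_k^2r_k}{D_k}+4\gamma_k .
\]
Lemma \ref{lem:colour}, with $s=4t_k^2/D_k$, provides a map $e_v:\Lambda\to G_k$ such that
\begin{equation}\label{eq:ev}
\begin{gathered}
\lambda\mapsto A(v\,e_v(\lambda))\text{ is injective on }\Lambda'\text{ and injective on }\Lambda'',\\
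\diam e_v(\Lambda')\le\eta_k,\qquad\diam e_v(\Lambda'')\le4\gamma_k .
\end{gathered}
\end{equation}
By \eqref{eq:alpha}, $\log(1/\eta_k)=(1+\alpha+o(1))t_k$.

\emph{Step 2: construction of $\Phi$.} We define inductively Borel maps $\psi_k:\mY\to G_k$ and continuous maps $\phi_k:\mY\to G_k$ such that
\begin{equation}\label{eq:approx}
\Phi_k:=(\phi_1,\dots,\phi_k):\mY\to G^k\text{ is onto},\qquad\nu(\phi_k\ne\psi_k)\le\frac{2^{-k}}{\log|G_k|}.
\end{equation}
Given $\Phi_{k-1}$ and $\psi_k$, such a $\phi_k$ always exists. First approximate the level sets of $\psi_k$ by a clopen partition. Then, in each fibre of $\Phi_{k-1}$, choose $|G_k|$ disjoint nonempty clopen sets of very small measure and assign a different digit to each.

The indices are treated in consecutive blocks. Suppose that the $j$-th block begins at $k=k_j$, where $k_1=1$. Choose a clopen partition $Q_j$ of $\mY$ of diameter at most $1/j$ in a fixed compatible metric. Apply Step 1 to $j$ and $k$, with $n$ so large that $|Q_j|\le\min\{t_{n+1},|G_{n+1}|\}$. The block consists of the indices $k,\dots,n+1$, and they are used as follows.
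\begin{itemize}
\item \emph{The index $k$.} Let $\tau_k=\min\{1,(1+\alpha)b/t_k\}$. Spread mass $\tau_k$ uniformly over $\Lambda'$ and mass $1-\tau_k$ uniformly over $\Lambda''$. Take $\xi_k:\mY\to\Lambda$ from Sinai's theorem, and put $\psi_k(y)=e_{\Phi_{k-1}(y)}(\xi_k(y))$. Let $\chi_k$ be the indicator of $\{\xi_k\in\Lambda'\}$.
\item \emph{The indices $k<l\le n$.} Let $\psi_l$ be constant, equal to the digit $w_l$ of $w$.
\item \emph{The index $n+1$.} Let $\psi_{n+1}$ have the atoms of $Q_j$ as its level sets. Here we choose $\phi_{n+1}$ more carefully. In each fibre $C$ of $\Phi_n$ pick an atom $Q\in Q_j$ meeting $C$. Assign the digits missing from $\psi_{n+1}(C)$ to disjoint nonempty clopen subsets of $C\cap Q$ which have very small measure and do not exhaust $C\cap Q$. Elsewhere put $\phi_{n+1}=\psi_{n+1}$. Then \eqref{eq:approx} holds, and the fibres of $\Phi_{n+1}$ refine $Q_j$.
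\end{itemize}
Let $\Phi=\sum_k\phi_k$. This map is continuous. It is onto $\mX$ by \eqref{eq:approx} and compactness, and it is injective because $\diam(Q_j)\to0$. So $\Phi$ is a homeomorphism.

\emph{Step 3: the entropy of the given partitions.} Let $k=k_j$ and $B_k=\bigcup_{l\ge k}\{\phi_l\ne\psi_l\}$. Then $\nu(B_k)\le1/\log|G_k|$. If $y\notin B_k$, the digits of $\Phi(y)$ contain the chosen word of every block from the $j$-th on. By \eqref{eq:word}, $\Phi(y)$ lies in all the sets $U_i$ and in $A(\Phi_k(y))^*$. It therefore lies in the atom $A(\Phi_k(y))$ itself.

By \eqref{eq:ev}, outside $B_k$ the value of $\xi_k$ is determined by $\Phi_{k-1}$, $\chi_k$ and $\Phi^{-1}P_{m_k}$. Given $\chi_k$, it has at most $|G_k|$ possible values in any case. Conditioning also on the indicator of $B_k$, we get
\[
H_\nu(\xi_k\mid\Phi^{-1}P_{m_k})\le\log|G^{k-1}|+2\log2+\nu(B_k)\log|G_k|\le\sqrt{t_k}+3 .
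\]
Independence gives $h_\nu(\xi_k)=H_\nu(\xi_k)$, so by \eqref{eq:basic}
\[
h_\mu(P_{m_k})\ge\tau_kt_k^2+(1-\tau_k)\log D_k-\sqrt{t_k}-3=\big((1+\alpha)b+\alpha+o(1)\big)t_k .
\]
Since $\log m_k=t_k+O(1)$, the bound on $\ud(\mu)$ follows.

\emph{Step 4: the entropy of adapted partitions.} Given a small $\eps$, let $k$ satisfy $4r_{k+1}\le\eps<4r_k$. Then $t_k\le\log(4/\eps)$. Let the map $\zeta_k$ record $\Phi_{k-1}$, whether $\phi_k=\psi_k$, and the value of $\phi_k$ when $\phi_k\ne\psi_k$. By \eqref{eq:lac} and \eqref{eq:approx}, $H_\nu(\zeta_k)\le\sqrt{t_k}+2$. We partition $\mX$ by the $\Phi$-images of the level sets of a suitable map.

If $k$ does not begin a block, use $(\zeta_k,\psi_k)$. It determines $k$ digits, so the diameter is at most $4r_{k+1}\le\eps$. As $\psi_k$ takes at most $t_k$ values, the entropy is $o(t_k)$. If $k$ begins a block, there are three cases.
\begin{itemize}
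\item If $\eps\ge2\eta_k$, use $(\zeta_k,\chi_k)$. By \eqref{eq:ev} the diameter is at most $\eta_k+4r_{k+1}\le\eps$. The entropy is $o(t_k)$.
\item If $5\gamma_k\le\eps<2\eta_k$, record in addition the value of $\xi_k$ when $\chi_k=1$. The diameter is at most $4\gamma_k+4r_{k+1}\le\eps$. The entropy is at most $\tau_k\log|\Lambda'|+o(t_k)=((1+\alpha)b+o(1))t_k$, whereas $\log\frac1\eps\ge(1+\alpha+o(1))t_k$.
\item If $\eps<5\gamma_k$, use $(\zeta_k,\xi_k)$, which determines $k$ digits. The entropy is $O(t_k)$, whereas $\log\frac1\eps\ge t_k^2$.
\end{itemize}
In every case $H_\mu(\eps)\le(b+o(1))\log\frac1\eps$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Choose $r_k=e^{-t_k}\to0$ with $\log F(4r_k)/t_k\to\alpha$. Take subspaces of $\ell^2$ of dimensions $D_k=\lfloor F(4r_k)/(3t_k^2)\rfloor$, and construct $\mX$ as above. We have $\diam\mX\le4r_1$, so \eqref{eq:cover} and the monotonicity of $F$ give the required bound on covering numbers.

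By Jewett's theorem \cite{Jew70}, a Bernoulli shift of infinite entropy is isomorphic to a strictly ergodic homeomorphism of a Cantor set. Apply Proposition \ref{prop:main} to this model. Then $T$ is strictly ergodic, so $\ud(T)=\ud(\mu)$. By Theorem \ref{thm:GS}, $\umd(\mX,\rho,T)=\uMRID(\mu)\le\uRID(\mu)\le b$.
\end{proof}

\begin{cor}\label{cor:threshold}
For a nonincreasing function $F:(0,1)\to(0,\infty)$ the following are equivalent.
\begin{enumerate}[(i)]
\item $\eps^\delta F(\eps)\to0$ as $\eps\to0$, for every $\delta>0$.
\item Every compact metric space with $\log\#(\mX,\rho,\eps)\le F(\eps)$ on $(0,1)$ has a quantizing sequence $\bP$ such that $\ud(T)=\umd(\mX,\rho,T)$ for all homeomorphisms $T$.
\end{enumerate}
\end{cor}

\begin{proof}
Theorem \ref{thm:upper} shows that (i) implies (ii). If (i) fails, apply Theorem \ref{thm:lower} to $\min\{F(\eps),1/\eps\}$ with $b=0$.
\end{proof}

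\begin{problem}
For arbitrary spaces of metric order $\alpha$, the best constant $c$ in \eqref{eq:upT} lies in $[\alpha,\alpha+\alpha^2]$. What is its value?
\end{problem}

\section{Information dimension rate for convex alphabets}\label{sec:convex}

Corollary \ref{cor:threshold} concerns growth bounds rather than individual spaces. This is unavoidable. In a compact ultrametric space, every partition of diameter at most $1/m$ refines the partition into closed $1/m$-balls, so these balls are optimal whatever the covering numbers. For convex sets, however, tame growth is necessary as well as sufficient.

Say that a compact metric space $A$ has the \emph{Geiger--Koch property} if it has a quantizing sequence $\bP$ such that
\begin{equation}\label{eq:GK}
\ud(\mu)=\uMRID(\mu)=\limsup_{\eps\to0}\frac{R_{\mu,p}(\eps)}{\log\frac1\eps}
\end{equation}
for all $\mu\in\mP_\sigma(A^\Z)$ and $1\le p<\infty$, and the lower versions of these equalities hold too.

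\begin{thm}\label{thm:convex}
Every compact metric space with tame growth has the Geiger--Koch property. Conversely, let $A$ be a compact convex subset of a Banach space without tame growth. Then there is $\alpha>0$ such that, for every quantizing sequence $\bP$ on $A$, the law $\mu$ of some i.i.d.\ process with values in $A$ satisfies
\[
\uMRID(\mu)=0\qquad\text{and}\qquad\ud(\mu)\ge\alpha .
\]
Hence a compact convex subset of a Banach space has the Geiger--Koch property if and only if it has tame growth.
\end{thm}

For the converse we need large balls inside $A$. They come from the classical maximal determinant argument, which gives a variant of the Mityagin--Henkin comparison \cite{MH63} between Kolmogorov and Bernstein widths.

\begin{lem}\label{lem:balls}
Let $A$ be a compact convex subset of a Banach space without tame growth. There is $C>0$ such that, for infinitely many $n$, the set $A$ contains a translate of the closed ball of radius $n^{-C}$ in some $n$-dimensional subspace.
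\end{lem}

\begin{proof}
We may assume $0\in A$. The span of $A$ is infinite-dimensional, since the growth is not tame. Let $\Delta_n>0$ be the maximum of $|\det(f_i(x_j))_{i,j\le n}|$ over $x_j\in A$ and functionals $f_i$ of norm at most one. It is attained, by compactness of $A$ and weak-$*$ compactness of the dual ball. For $n\ge2$ put $\delta_n=\Delta_n/\Delta_{n-1}$.

Take a maximizing configuration for $\Delta_{n-1}$, and let $V$ be the span of its points. Given $x\in A$, adjoin $x$ and a functional of norm at most one which vanishes on $V$ and equals $\dist(x,V)$ at $x$. This shows that $\dist(x,V)\le\delta_n$. Consequently $\log\#(A,\rho,\eps)=O(n\log\frac1\eps)$ whenever $8\delta_n\le\eps\le\frac12$. If $\delta_n$ decayed faster than every power of $n$, the growth would be tame. So for some $C_0>0$ we have $\delta_n\ge n^{-C_0}$ infinitely often.

Now take a maximizing configuration for $\Delta_n$, and let $x=\sum_ja_jx_j$. Replacing $x_j$ by $x$ and expanding the determinant along that column gives $|a_j|\Delta_n\le n\|x\|\Delta_{n-1}$. If $\|x\|\le\delta_n/(n^2(n+1))$, then $|a_j|\le1/(n(n+1))$ for all $j$. In this case $x+\frac1{n+1}\sum_jx_j$ is a convex combination of $0,x_1,\dots,x_n$. So $C=C_0+4$ works.
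\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:convex}]
Suppose that $A$ has tame growth, and take the sequence $\bP$ constructed in Theorem \ref{thm:upper}. That theorem gives the first equality in \eqref{eq:GK}. Replacing each point by a fixed representative of its atom shows that $R_{\mu,p}(2\eps)\le h_\mu(\eps)$.

For the reverse bound, fix $\beta>0$ and let $(X,Y)$ satisfy \eqref{eq:dist} with $\eps=m^{-1-2\beta}$. Let $E_k$ be the event that $Y_k$ is farther than $\frac12m^{-1-\beta}$ from $\sigma^kX$. By the H\"older and Markov inequalities, the average of $\mathbb P(E_k)$ is at most $2m^{-\beta}$. Given $Y_k$, outside $E_k$ there are at most $\mult(P_m,m^{-1-\beta})$ possibilities for the atom of $P_m$ containing $X_k$. For large $m$, \eqref{eq:sparse} therefore gives
\[
h_\mu(\pi_0^{-1}P_m)\le\frac1nH_\mu\Big(\bigvee_{k=0}^{n-1}\sigma^{-k}\pi_0^{-1}P_m\Big)\le\frac1nI(X;Y)+\log2+c_\beta\log m+2 .
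\]
Take the infimum over $n$ and $(X,Y)$, divide by $\log m$, and let $m\to\infty$ and then $\beta\to0$. This proves \eqref{eq:GK} and its lower version.

Now let $A$ be convex without tame growth. Lemma \ref{lem:balls} gives subspaces $V_k$ of dimensions $D_k\to\infty$ and points $z_k$ such that $z_k+x\in A$ whenever $x\in V_k$ and $\|x\|\le D_k^{-C}$. Put $r_k=D_k^{-C-1}$, so that \eqref{eq:alpha} holds with $\alpha=1/(C+1)$. Pass to a subsequence satisfying \eqref{eq:lac} and $D_k\ge2^k$. With $z=\sum_k2^{-k}z_k$ we have
\[
z+\sum_kg_k=\sum_k2^{-k}(z_k+2^kg_k)\in A\qquad(g_k\in G_k).
\]
Thus $A$ contains a translate of the set \eqref{eq:X}. Restrict $\bP$ to it and apply Proposition \ref{prop:main} with $b=0$. By \eqref{eq:basic}, we obtain a measure $\mu_0$ on $A$ with $\uRID(\mu_0)=0$ and $\limsup_mH_{\mu_0}(P_m)/\log m\ge\alpha$.

The product measure $\mu=\mu_0^{\otimes\Z}$ satisfies $h_\mu(\pi_0^{-1}P)=H_{\mu_0}(P)$ for every $P$. Hence $\ud(\mu)\ge\alpha$, while $\uMRID(\mu)=0$ by \eqref{eq:shift}.
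\end{proof}

\section{The rate-distortion principle beyond tame growth}\label{sec:lp}

Lindenstrauss and Tsukamoto \cite[Proposition 1.7]{LT18} constructed a system with $\ur(1)=0$ and infinite metric mean dimension. For metric order $\alpha<\infty$, Li and Liu \cite[Proposition 3.8]{LL26} showed that the $\ell^1$ and $\ell^\infty$ versions of sofic metric mean dimension differ by a factor of at most $1+\alpha$. They make no claim that this factor is optimal \cite[Remark 3.9]{LL26}. We determine all the constraints on the function $\ur$.

\begin{thm}\label{thm:lp}
Let $0\le\alpha<\infty$ and $f:[1,\infty]\to[0,\infty)$. There is a system $(\mX,\rho,T)$ of metric order at most $\alpha$ with $\ur=f$ if and only if
\begin{equation}\label{eq:forms}
f(p)\text{ is nondecreasing}\qquad\text{and}\qquad\Big(1+\frac\alpha p\Big)f(p)\text{ is nonincreasing}.
\end{equation}
In that case the system can be chosen to have an ergodic measure $\mu$ such that $\limsup_{\eps\to0}R_{\mu,p}(\eps)/\log\frac1\eps=f(p)$ for all $p<\infty$.
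\end{thm}

Necessity rests on correcting rare large errors, a device also used in \cite{LT18,LL26}.

\begin{lem}\label{lem:correct}
Let $1\le p<q\le\infty$ and $\beta>0$, and suppose that $\log\#(\mX,\rho,\eps)\le\eps^{-\beta}$. Then for every $\mu\in\mP_T(\mX)$,
\[
R_{\mu,q}(2\eps^{1+\beta/q})\le R_{\mu,p}(\eps^{1+\beta/p})+2 .
\]
\end{lem}

\begin{proof}
Suppose that the errors $e_k=\rho(T^kX,Y_k)$ satisfy $\frac1n\sum_k\mathbb Ee_k^p<\eps^{p+\beta}$. Then $\frac1n\sum_k\mathbb P(e_k>\eps)\le\eps^\beta$. Fix an $\eps$-dense set of at most $\#(\mX,\rho,\eps)$ points. If $e_k>\eps$, let $Z_k$ be the first point of this set within $\eps$ of $T^kX$, and put $Y_k'=Z_k$. Otherwise let $Z_k$ be a blank symbol, and put $Y'_k=Y_k$. Then
\[
I(X;Y')\le I(X;Y)+\sum_kH(Z_k)\le I(X;Y)+n(\log2+1).
\]
The new errors are at most $\min\{e_k,\eps\}$. This settles the case $q=\infty$. For $q<\infty$, their mean $q$-th power is less than $\eps^{q-p}\eps^{p+\beta}=\eps^{q+\beta}$.
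\end{proof}

For sufficiency we use subshifts supported on arithmetic progressions, as in the example of \cite{LT18}. We take a product in which the $j$-th factor carries one bit per unit time, with amplitude $e^{-t_j}$, at a fraction about $e^{-s_j}$ of all times.

\begin{lem}\label{lem:product}
Let $(t_j,s_j)_{j\ge1}$ satisfy $t_j\ge1$, $0\le s_j\le\alpha t_j$, and $|\{j:t_j\le u\}|\le Cu$ for all $u>0$. Put $N_\theta(u)=|\{j:t_j+\theta s_j\le u\}|$. There are a system of metric order at most $\alpha$ and an ergodic measure $\mu$ such that, for $1\le p<\infty$,
\[
\ur(p)=\limsup_{\eps\to0}\frac{R_{\mu,p}(\eps)}{\log\frac1\eps}=\log2\cdot\limsup_{u\to\infty}\frac{N_{1/p}(u)}u .
\]
\end{lem}

\begin{proof}
Let $q_j=\lceil e^{s_j}\rceil$. Let $\Sigma_j\subset\{0,\dots,2^{q_j}-1\}^\Z$ consist of the sequences which vanish outside some residue class modulo $q_j$. This subshift has topological entropy $\log2$. Let $T$ be the product of the shifts on $\mX=\prod_j\Sigma_j$, and for $x\ne y$ put
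\[
\rho(x,y)=\max\{e^{-t_j}2^{-|i|}:x^j_i\ne y^j_i\}.
\]
Fixing the coordinates with $t_j\le u$ and $|i|\le2u$ gives clopen sets of diameter at most $e^{-u}$. Hence $\log\#(\mX,\rho,e^{-u})=O(u^2e^{\alpha u})$, and the metric order is at most $\alpha$. Fix $p<\infty$ and $u\ge1$, and write $u_j=t_j+s_j/p$ and $J=\{j:u_j\le u\}$.

\emph{Upper bound.} Let $X$ have any invariant law. Obtain $Y_k\in\mX$ from $T^kX$ by keeping the coordinates with $j\in J$ and $|i|\le2u$, and setting all others to zero. As $n\to\infty$, the vector $Y$ takes at most $2^{n|J|+o(n)}$ values. By invariance, $\mathbb P(X^j_i\ne0)\le1/q_j\le e^{-s_j}$. Therefore
\[
\mathbb E\,\rho(T^kX,Y_k)^p\le e^{-pu}+3\sum_{j\notin J}e^{-pu_j}\le e^{-pu}+3\sum_{l\ge0}C(u+l+1)e^{-p(u+l)}<(C'ue^{-u})^p,
\]
where $C'$ depends only on $C$. So the $L^p$ rate-distortion function of every invariant measure at $C'ue^{-u}$ is at most $N_{1/p}(u)\log2$.

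\emph{Lower bound.} A product of measures of maximal entropy on the $\Sigma_j$ has maximal entropy on each finite subproduct. So does almost every ergodic component of it. Let $\mu$ be such a component.

Let $0<\delta<\frac14$, and let $(X,Y)$ satisfy \eqref{eq:dist} for $\mu$ with $\eps=\delta e^{-u}$. For $j\in J$, the average over $k$ of $\mathbb P\big(X^j_k\ne(Y_k)^j_0\big)$ is at most
\[
\delta^pe^{-p(u-t_j)}\le\delta e^{-s_j}\le2\delta/q_j .
\]
Fano's inequality and the concavity of the binary entropy function $\mathsf H$ give
\[
H(X^j_0,\dots,X^j_{n-1}\mid Y)\le n\big(\mathsf H(2\delta)+2\delta\log2\big).
\]
The variables $X^j_k$ with $j\in J$ and $0\le k<n$ have joint entropy at least $n|J|\log2$. Hence
\[
R_{\mu,p}(\delta e^{-u})\ge N_{1/p}(u)\big((1-2\delta)\log2-\mathsf H(2\delta)\big).
\]
Divide both bounds by $u$, let $u\to\infty$, and then let $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lp}]
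The definitions and H\"older's inequality give $R_{\mu,p}(2\eps)\le R_{\mu,q}(\eps)$ for $p<q\le\infty$. So $\ur$ is nondecreasing. If the metric order is at most $\alpha$, Lemma \ref{lem:correct} gives $(1+\beta/q)\,\ur(q)\le(1+\beta/p)\,\ur(p)$ for every $\beta>\alpha$. This proves necessity.

Assume \eqref{eq:forms}. If $f(1)=0$, then $f\equiv0$ and a one-point system will do. Otherwise put $g(\theta)=f(1/\theta)/\log2>0$ for $\theta\in[0,1]$. Then $g$ is nonincreasing and $(1+\alpha\theta)g(\theta)$ is nondecreasing, so $g$ is continuous.

Choose a dense sequence $(\theta_k)$ in $[0,1]$. Choose increasing numbers $L_k\ge1+\alpha$ with $\sum_{i<k}L_i=o(L_k)$ and $n_k:=\lfloor g(\theta_k)L_k\rfloor\ge1$. In the $(t,s)$-plane, cut the segment
\[
\text{from }\ (L_k,0)\ \text{ to }\ \frac{L_k}{1+\alpha\theta_k}\,(1,\alpha)
\]
into $n_k$ equal pieces and mark their midpoints. Let $(t_j,s_j)$ list all marked points, with multiplicity. They satisfy $t_j\ge1$ and $0\le s_j\le\alpha t_j$.

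Fix $\theta\in[0,1]$. On the $k$-th segment the function $t+\theta s$ is affine, is at least $L_k/(1+\alpha)$, and has maximum
\[
M_k=L_k\max\Big\{1,\frac{1+\alpha\theta}{1+\alpha\theta_k}\Big\}.
\]
Hence the proportion of the segment on which it is at most $u$ does not exceed $u/M_k$. Moreover $n_k/M_k\le g(\theta)$. This follows from the monotonicity of $g$ when $\theta\le\theta_k$, and from that of $(1+\alpha\theta)g(\theta)$ when $\theta\ge\theta_k$. So the $k$-th segment contributes at most $1+g(\theta)u$ to $N_\theta(u)$.

For $L_k\le(1+\alpha)u<L_{k+1}$, the later segments contribute nothing and the earlier ones contribute $o(u)$. Thus $\limsup_uN_\theta(u)/u\le g(\theta)$. Equality holds, because $N_\theta(M_k)/M_k\ge n_k/M_k\to g(\theta)$ along a subsequence with $\theta_k\to\theta$.

The case $\theta=0$ verifies the counting hypothesis of Lemma \ref{lem:product}. That lemma gives a system with $\ur(p)=f(p)$ for all $p<\infty$, together with the required ergodic measure. Both $\ur$ and $f$ satisfy \eqref{eq:forms}, so both are continuous at $p=\infty$ and agree there as well.
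\end{proof}

Combining the proof of necessity with Theorem \ref{thm:LT}, and then taking $f(p)=p/(p+\alpha)$ in Theorem \ref{thm:lp}, we obtain the optimal extension of the Lindenstrauss--Tsukamoto principle to finite metric order.

\begin{cor}
If $(\mX,\rho)$ has metric order at most $\alpha<\infty$, then for every homeomorphism $T$ and every $1\le p<\infty$,
\[
\frac p{p+\alpha}\,\umd(\mX,\rho,T)\le\ur(p)\le\umd(\mX,\rho,T).
\]
For each such $\alpha$, one system with $\umd(\mX,\rho,T)=1$ gives equality on the left for all $p$ simultaneously.
\end{cor}

\begin{rem}
The principle can fail for some exponents and hold for others. Given $\alpha>0$ and $1<p_0<\infty$, the function $f(p)=\min\{1,(1+\alpha/p_0)/(1+\alpha/p)\}$ satisfies \eqref{eq:forms}. For the resulting system, $\ur(p)=\umd(\mX,\rho,T)$ exactly when $p\ge p_0$.
\end{rem}

\end{document}
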